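# Prediction Against Sliding Windows: The Exact Minimax Rate and the Limits of Windowed Kernel Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A common response to drifting data is to fit the last $H$ samples. Bedi, Koppel, Rajawat and Sadler analyze a kernel method of this kind through its dynamic regret on windowed losses. In that criterion, $H-1$ of the $H$ losses charged to an action are known before the action is chosen. We determine how far the guarantee extends to prediction, where the benchmark is unchanged but each action pays only for the loss it has not seen.

For Tikhonov-regularized convex Lipschitz losses, in normalized units, the minimax predictive regret is $c_HT/2$ up to an additive $H/2$. Here $c_H$ solves an explicit equation that does not involve the kernel, and $Hc_H$ tends to a limit near $2.55$. Regret averaged over all windows is therefore constant, although any single window can be made to cost order $\log H$. The optimal learner stores $H-1$ points. For smooth losses with condition number $\chi$, with $H\ge\max\{24\chi,\chi^2\}$ and $T\ge4H$, the minimax rate under a path length budget $W\ge1$ is $\Theta(\min\{\chi W,T/H\})$.

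The windowed and predictive guarantees are incompatible. The algorithm of Bedi et al. has worst-case predictive regret at least $T/6-H$ for every admissible constant step-size and compression budget. Predictive regret plus $\mu$ times windowed regret can be held to $O(T/H)$ if $\mu\le1/(3\chi-1)$ and $H\ge3$. If $\mu>\min\{1/2,300/\chi\}$ and $H$ is large, this sum can be forced to grow linearly at a rate independent of $H$, even for a learner that knows the future.

## I. Introduction

When the relation between features and labels changes over time, old samples become misleading. A natural standard of performance is then the best function for the most recent $H$ samples. Bedi, Koppel, Rajawat and Sadler [1] develop this idea in a reproducing kernel Hilbert space (RKHS) $\mathcal H$. Their method, DynaPOLK, takes a gradient step on the last $H$ losses and then compresses the iterate within an error $\epsilon$.

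**Two ways to score a learner.** Let $\ell_t$ be the loss at time $t$, let $L_t$ be the average of the last $H$ losses, and let $f_t^\star$ minimize $L_t$. Up to a factor $H$, the dynamic regret of [1] is

$$\mathbf{Reg}^D_T=\sum_{t=1}^{T}\big[L_t(f_t)-L_t(f_t^\star)\big].\tag{1}$$

The bound given there is $O(1+T\sqrt\epsilon+W_T)$, where $W_T$ is the path length of the $f_t^\star$.

Only one of the losses in $L_t$ is new to $f_t$, so (1) mostly measures training error. A guarantee on prediction should charge $f_t$ for $\ell_t$ alone. Keeping the same benchmark gives the *predictive regret*

$$\mathbf{Reg}^P_T=\sum_{t=1}^{T}\ell_t(f_t)-\sum_{t=1}^{T+H-1}L_t(f_t^\star).\tag{2}$$

The second sum runs over every window that meets $\{1,\dots,T\}$, so each sample has total weight one in both sums. We ask how small (2) can be, how many stored points this takes, and whether (1) and (2) can be small together.

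| Reference | Regret | Loss | Result |
|---|---|---|---|
| [1] | $\mathbf{Reg}^D$ | smooth | $O(1+T\sqrt\epsilon+W_T)$ |
| via [2] | $\mathbf{Reg}^P$ | Lipschitz | $O((T/H)\log H)$ |
| via [5], [6] | $\mathbf{Reg}^P$ | Lipschitz, finite dimension | $\tilde O(1+T^{1/3}W_T^{2/3})$ |
| **Theorem 1** | $\mathbf{Reg}^P$ of DynaPOLK | linear | at least $T/6-H$ |
| **Theorem 2** | minimax $\mathbf{Reg}^P$ | Lipschitz | between $(c_HT-H)/2$ and $c_HT/2$ |
| **Theorem 3** | minimax $\mathbf{Reg}^P$, $W_T\le W$ | smooth, large $H$ | $\Theta(\min\{\chi W,T/H\})$ |
| **Theorem 4** | $\mathbf{Reg}^P+\mu\,\mathbf{Reg}^D$ | smooth, large $H$ | critical $\mu$ of order $1/\chi$; exactly $1/2$ if $\chi=1$ |

*Table I. Bounds against the sliding-window benchmark. All losses are convex and carry a Tikhonov regularizer.*

### A. Related Work and Contributions

The quantity (2) is $1/H$ times the sum of the static regrets on all windows. Adaptive regret methods [2], restarted every $H$ rounds, bound each of these by $O(\log H)$. On a prescribed window the logarithm is necessary [3], [4], so no argument that bounds the windows separately can remove it.

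One may also compare with a moving average of the $f_t^\star$, using Jensen's inequality and the optimal dynamic regret bounds of [5], [6]. This gives the third row of Table I. These are the best bounds on (2) that we know how to obtain from earlier work. Amortization over the intervals of a partition was studied for bit prediction in [7].

Learning from a window is known to be fragile. Zapechelnyuk [8] and Schneider and Vodrahalli [9] show that better-reply and mean-based rules with bounded recall have linear static regret. Theorem 1 is an example in their spirit, for descent methods whose state may depend on the entire past. Windowed losses also underlie local regret [10], and [11] proposes evaluating each of them at its own iterate. Hallak [12] shows that windowed local regret does not control regret against per-round minimizers. In our comparison the benchmark is the same for both criteria. A conflict between prediction and retention has been observed empirically in online continual learning [13].

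The closest techniques are those of Koolen et al. [14], who solve a squared-loss game against smoothness-penalized comparators, and of Sabag and Hassibi [15], who design regret-optimal linear filters for energy-bounded noise by spectral factorization. We also use three older ideas:

- the reduction of strongly convex losses to quadratics [4];
- the positivity behind the Wiener–Hopf factorization of a random walk [16];
- autoregressions generated by copying past values [17].

**Contributions.** We show that DynaPOLK has linear predictive regret (Theorem 1). We then find the exact minimax rate for every window length, and show that one set of weights defines both the optimal learner and the optimal adversary (Theorem 2). We prove that a bound linear in $W_T$, as in [1], does hold out of sample for a different algorithm, and we find its optimal dependence on the condition number for large windows (Theorem 3). Finally, we locate the weight on (1) beyond which no algorithm can compete with the benchmark (Theorem 4).

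## II. Non-Stationary Learning

Let $\mathcal H$ be the RKHS of a kernel $\kappa$ on a set $\mathcal X$. In round $t=1,\dots,T$ the learner chooses $f_t\in\mathcal H$. It then observes a point $x_t$ and a convex function $\check\ell_t:\mathbb R\to\mathbb R$. The loss is

$$\ell_t(f)=h_t(f)+\tfrac\lambda2\|f\|^2,\qquad h_t(f)=\check\ell_t(f(x_t)),\tag{3}$$

where $\lambda>0$. We call the loss *linear* if $\check\ell_t$ is linear. Unless stated otherwise, a learner may be randomized and has unlimited memory. The loss sequences in our lower bounds are fixed in advance.

**Time-Windowing.** Fix $H\ge2$, and put $h_t=0$ for $t\notin\{1,\dots,T\}$. For $t\in\mathbb Z$ define

$$I_t=\{t-H+1,\dots,t\},\qquad L_t=\frac1H\sum_{\tau\in I_t}\ell_\tau,\qquad f_t^\star=\arg\min_{f\in\mathcal H}L_t(f).$$

If we set $f_\tau=0$ outside $\{1,\dots,T\}$, then

$$\mathbf{Reg}^P_T=\frac1H\sum_{t=1}^{T+H-1}\ \sum_{\tau\in I_t}\big[\ell_\tau(f_\tau)-\ell_\tau(f_t^\star)\big].\tag{4}$$

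The inner sum is the static regret on the window $I_t$.

**Metric of Non-Stationarity.** The path length is

$$W_T=\sum_{t\in\mathbb Z}\Delta_t,\qquad \Delta_t=\|f_t^\star-f_{t-1}^\star\|.\tag{5}$$

It includes the movement at both ends of the stream. In the units of Sec. IV, this adds at most $1$ to the path length used in [1].

## III. Algorithm Definition

**Filters.** A real polynomial $A(z)=\sum_k\alpha_kz^k$ acts on finitely supported sequences in $\mathcal H$ by $(Ay)_t=\sum_k\alpha_ky_{t-k}$. Write $\|y\|_2^2=\sum_{t\in\mathbb Z}\|y_t\|^2$. Averaging over a window corresponds to

$$U(z)=\frac1H\sum_{k=0}^{H-1}z^k .$$

By Parseval's identity, any linear equality or inequality among functions $|A_j|^2$ on the unit circle also holds among the numbers $\|A_jy\|_2^2$. We write $\int P=\frac1{2\pi}\int_{-\pi}^{\pi}P(e^{i\omega})\,d\omega$. In particular $\int|U|^2=1/H$.

**Spectral Factors.** We use the Fejér–Riesz theorem [18, Ch. 1]. Let $P\not\equiv0$ be a nonnegative cosine polynomial of degree at most $n$. Then there is a unique real polynomial $A=\operatorname{sf}(P)$ of degree at most $n$ that has no zero in the open unit disc and satisfies $A(0)>0$ and $|A|^2=P$ on the circle. Moreover,

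$$\log A(0)^2=\int\log P.\tag{6}$$

**Choice of Weights.** Define $c_H,\beta_H>0$ by

$$\int\log\big(1-|U|^2+c_H\big)=0,\qquad \int\log\big(1-|U|^2+\beta_H|1-z^H|^2\big)=0.\tag{7}$$

Each integral is continuous and strictly increasing in its parameter, negative at $0$, and unbounded above. So both numbers are well defined. For $H\ge3$, also put

$$N=\frac{2+U}{3},\qquad S=|N|^2-|U|^2,\qquad J_H=-\int\log\frac{S}{|N|^2}.\tag{8}$$

Lemma 1 below shows that $S\ge0$. Our three filters are

$$\begin{aligned}F_1&=1-\operatorname{sf}\big(1-|U|^2+c_H\big),\\ F_2&=1-\operatorname{sf}\big(1-|U|^2+\beta_H|1-z^H|^2\big),\\ F_3&=N-\operatorname{sf}\big(e^{J_H}S\big).\end{aligned}\tag{9}$$

Their degrees are at most $H-1$, $H$ and $H-1$. By (6), all three vanish at $z=0$. For $F_3$ this uses $\int\log|N|^2=\log N(0)^2$, which holds because $|N|\ge1/3$ on the closed disc.

> **Algorithm 1: Filtered kernel gradients**
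>
> **Require:** a polynomial $F(z)=\sum_{k=1}^Ma_kz^k$. Set $y_t=0$ for $t\le0$.
>
> **For** $t=1,2,\dots$
> 1. Play $f_t=\sum_{k=1}^Ma_ky_{t-k}$.
> 2. Observe $(x_t,\check\ell_t)$ and store $y_t=-\lambda^{-1}\check\ell_t'(f_t(x_t))\,\kappa(x_t,\cdot)$.
> 3. Discard $y_{t-M}$.

The *model order*, meaning the number of kernel sections in $f_t$, is at most $M$. A round takes one loss derivative and $M$ kernel evaluations. Old losses are never differentiated again.

## IV. Balancing Prediction and Windowed Fit

Assumptions 1 and 2 hold throughout. Assumption 3 is used only where stated.

**Assumption 1.** The set $\mathcal X$ is compact, $\kappa$ is continuous, and $X^2=\max_x\kappa(x,x)>0$.

**Assumption 2.** Each $\check\ell_t$ is convex, differentiable and $C$-Lipschitz.

**Assumption 3.** For some $\chi\ge1$, each $\check\ell_t'$ is Lipschitz with constant $(\chi-1)\lambda/X^2$.

Thus $\chi$ bounds the condition number of $\ell_t$, and linear losses have $\chi=1$. We write $\sigma=\chi-1$.

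By rescaling, **we take $\lambda=C=X=1$**. To restore units, multiply regrets by $C^2X^2/\lambda$ and path lengths by $CX/\lambda$. Fix $x_0$ with $\kappa(x_0,x_0)=1$ and let $e=\kappa(x_0,\cdot)$.

Strong convexity and $\nabla L_{t-1}(f^\star_{t-1})=0$ give

$$\Delta_t\le\|\nabla L_t(f_{t-1}^\star)\|=\tfrac1H\|\nabla h_t(f^\star_{t-1})-\nabla h_{t-H}(f^\star_{t-1})\|.\tag{10}$$

Hence $W_T\le2T/H$ always. Since $L_t(f)-L_t(f_t^\star)\le\frac12\|\nabla L_t(f)\|^2$, playing $f_t=f_{t-1}^\star$ gives $\mathbf{Reg}^D_T\le2T/H^2$, the rate familiar from [10]. On its own, then, (1) is easy to control.

The analysis rests on two lemmas, proved in the appendices. The first describes the weights.

**Lemma 1.**

(i) *The coefficients $a_1,\dots,a_{H-1}$ of $F_1$ are positive and sum to $1-\sqrt{c_H}$. Moreover $1\le Hc_H\le5$, and*

$$\lim_{H\to\infty}Hc_H=\gamma:=-\frac2\pi\int_0^\infty\log\Big(1-\frac{\sin^2u}{u^2}\Big)du\approx2.55.\tag{11}$$

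(ii) *If $H\ge8$, then $\beta_H\le3/H$.*

(iii) *If $H\ge3$, then $S\ge0$ and $0\le J_H\le K/H$ for an absolute constant $K$.*

The second reduces predictive regret to a quadratic form. For any actions $f_t$, let $y_t=-\nabla h_t(f_t)$. Then $\|y_t\|\le1$, and $y_t=0$ outside $\{1,\dots,T\}$. Define

$$B_\tau(f)=h_\tau(f)-h_\tau(f_\tau)+\langle y_\tau,f-f_\tau\rangle\ge0,\qquad \mathcal B=\frac1H\sum_{t}\sum_{\tau\in I_t}B_\tau(f_t^\star).$$

**Lemma 2.** *For any actions,*

$$2\,\mathbf{Reg}^P_T=\sum_{t=1}^T\|f_t-y_t\|^2-\|y\|_2^2+\|Uy\|_2^2-\|f^\star-Uy\|_2^2-2\mathcal B.\tag{12}$$

*For linear losses the last two terms vanish. Under Assumption 3,*

$$\|\nabla h_\tau(f)+y_\tau\|^2\le2\sigma B_\tau(f)\quad\text{for all }f\text{ and }\tau.\tag{13}$$

For Algorithm 1, the first sum in (12) is at most $\|(1-F)y\|_2^2$. We apply Parseval's identity to the realized sequence $y$, so its dependence on the iterates causes no difficulty.

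Our first theorem concerns methods that descend on the windowed loss.

**Theorem 1.** *For every $T$ there is a sequence of linear losses with the following property. Suppose that $f_1=0$ and that, for some $\Psi:\mathcal H\to[0,\infty)$ with $\Psi(0)=0$,*

$$L_t(f_{t+1})+\Psi(f_{t+1})\le L_t(f_t)+\Psi(f_t)\qquad(1\le t<T).\tag{14}$$

*Then $\mathbf{Reg}^P_T\ge T/6-H$. On this sequence, DynaPOLK satisfies (14) for every constant step-size $\eta\in(0,1]$ and every compression budget $\epsilon\ge0$.*

Here $\eta$ multiplies the gradient of the averaged loss $L_t$. The range $(0,1]$ contains all step-sizes allowed in [1].

*Proof.* Take $x_t=x_0$ and $\check\ell_t(u)=-\xi_tu$, where $\xi_t=(-1)^{\lfloor(t-1)/H\rfloor}$ for $1\le t\le T$ and $\xi_t=0$ otherwise. Then $L_t(f_t^\star)=-\frac12(U\xi)_t^2$.

At the $j$th round of a block of $H$ equal signs, $|(U\xi)_t|$ equals $j/H$ in the first block and $|2j/H-1|$ in later blocks. In both cases the squares sum to at least $H/3$ over a complete block. So $-\sum_tL_t(f_t^\star)\ge(T-H)/6$.

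Let $\Phi_t=L_t(f_t)+\Psi(f_t)$. Then $\Phi_1=0$ and $\Phi_T\ge-\frac12$. By (14),

$$\Phi_t-\Phi_{t-1}\le L_t(f_t)-L_{t-1}(f_t)=-\tfrac1H(\xi_t-\xi_{t-H})f_t(x_0).$$

The factor $\xi_t-\xi_{t-H}$ equals $\xi_t$ for $t\le H$ and $2\xi_t$ for $H<t\le T$. Summing gives

$$2\sum_{t=1}^T\xi_tf_t(x_0)\le \frac H2+\sum_{t\le H}\|f_t\|.$$

Therefore

$$\sum_{t=1}^T\ell_t(f_t)\ge-\frac H4+\frac12\sum_{t\le H}\big(\|f_t\|^2-\|f_t\|\big)\ge-\frac{3H}8,$$

and the regret bound follows.

DynaPOLK forms $\tilde f=f_t-\eta\nabla L_t(f_t)$. It then deletes dictionary points and refits, for as long as the result stays within $\epsilon$ of $\tilde f$. Here all points equal $x_0$, so it returns $0$ if $\|\tilde f\|\le\epsilon$ and $\tilde f$ otherwise. Thus $f_{t+1}$ minimizes

$$\frac1{2\eta}\|f-\tilde f\|^2+\Psi(f),\qquad\text{where }\Psi(f)=\frac{\epsilon^2}{2\eta}\mathbf 1\{f\ne0\}.$$

Since $\eta\le1$, the first term plus a suitable constant majorizes $L_t$ and agrees with it at $f_t$. This gives (14). ∎

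With $\Psi=0$, the theorem also covers exact minimization of the window and Newton steps with line search. It does not contradict [1], whose bounds concern (1). It shows that a better optimizer for the window will not extend those bounds to (2).

The benchmark itself is attainable. The next theorem is our main result, and it needs no smoothness.

**Theorem 2.** *Let $H\ge2$ and $T\ge1$.*

(i) *Algorithm 1 with $F_1$ has model order at most $H-1$ and satisfies $\mathbf{Reg}^P_T\le c_HT/2$.*

(ii) *For every learner there is a sequence of linear losses with $\mathbb E\,\mathbf{Reg}^P_T\ge(c_HT-H)/2$.*

(iii) *Suppose $\mathcal X$ contains $H-1$ points whose kernel sections are linearly independent unit vectors, as for a Gaussian kernel on an infinite set. Then there is $\zeta=\zeta(\kappa,H)>0$ with the following property. If each $f_t$ is a combination of at most $H-2$ sections at previously observed points, the bound in (ii) increases by $\zeta(T-H)$.*

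*Proof.* Put $A=1-F_1$. By (9),

$$\|Ay\|_2^2-\|y\|_2^2+\|Uy\|_2^2=c_H\|y\|_2^2.\tag{15}$$

Part (i) follows from (12), (15) and $\|y\|_2^2\le T$.

For the lower bounds, let $e_1,\dots,e_n$ be kernel sections of norm one. Take $n=1$ in (ii), and take the $n=H-1$ given sections in (iii). Generate $y_1,\dots,y_T$ in order by the following rule:

- for each $1\le k\le\min\{H-1,t-1\}$, set $y_t=y_{t-k}$ with probability $a_k$;
- with the remaining probability, draw $y_t$ uniformly from $\{\pm e_1,\dots,\pm e_n\}$.

By Lemma 1(i) this is a valid distribution, and the remaining probability is at least $\sqrt{c_H}$. Use the linear losses $h_t(f)=-\langle y_t,f\rangle$.

Let $m=F_1y$. For $1\le t\le T$, the conditional mean of $y_t$ given the past and the learner's randomness is $m_t$. Hence

$$\mathbb E\|f_t-y_t\|^2=\mathbb E\|f_t-m_t\|^2+\mathbb E\|(Ay)_t\|^2 .$$

After time $T$, the sequence $Ay$ has at most $H-1$ nonzero terms, each of norm at most $1$. Also $\|y\|_2^2=T$. So (12) and (15) give

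$$2\,\mathbb E\,\mathbf{Reg}^P_T\ge c_HT-H+\sum_{t=1}^T\mathbb E\|f_t-m_t\|^2.\tag{16}$$

Some realization of the losses does at least as well as this average, which proves (ii).

For (iii), fix $H\le t\le T$. With probability at least $(\sqrt{c_H}/(2n))^n$, we have $y_{t-k}=e_k$ for all $k=1,\dots,n$. On that event $m_t=\sum_ka_ke_k$. All $a_k$ are positive, so this vector has a fixed positive distance from every span of $n-1$ of the $e_k$. Substituting in (16) proves (iii). ∎

By (4), Algorithm 1 has mean static regret at most $Hc_H/2\le5/2$ over all windows. This relies on the overlap of the windows. Over disjoint blocks of length $H$, the adversary can play the game of [3] on each block and force a mean of order $\log H$.

We now turn to path length, the measure of drift in the main theorem of [1].

**Theorem 3.** *Let Assumption 3 hold.*

(i) *If $H\ge24\chi$, Algorithm 1 with $F_2$ has model order at most $H$ and satisfies*

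$$\mathbf{Reg}^P_T\le\min\{18\chi W_T,\ 6T/H\}.$$

(ii) *If $H\ge\chi^2$, $T\ge4H$ and $W\ge1$, then for every learner there is a loss sequence with $W_T\le W$ and*

$$\mathbb E\,\mathbf{Reg}^P_T\ge k\min\{\chi W,\ T/H\},$$

*where $k>0$ is an absolute constant.*

*Proof of Theorem 3(i).* By (9), (12) and Lemma 1(ii),

$$2\,\mathbf{Reg}^P_T\le\frac3H\|(1-z^H)y\|_2^2-2\mathcal B.\tag{17}$$

The squared norm is at most $4T$, which gives the second bound.

For the first, let $g_\tau=-\nabla h_\tau$ and

$$v_\tau=\frac1H\sum_{s=\tau}^{\tau+H-1}g_\tau(f_s^\star).$$

Jensen's inequality and (13) give $\|y-v\|_2^2\le2\sigma\mathcal B$.

Optimality of $f_t^\star$ means $Hf_t^\star=\sum_{\tau\in I_t}g_\tau(f_t^\star)$. Subtract the same equation at time $t-1$. As each $g_\tau$ is $\sigma$-Lipschitz,

$$\|g_t(f_t^\star)-g_{t-H}(f_{t-1}^\star)\|\le H(1+\sigma)\Delta_t .$$

The Lipschitz property also gives

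$$\|v_t-g_t(f_t^\star)\|\le\sigma\sum_{s=t+1}^{t+H-1}\Delta_s,\qquad \|v_{t-H}-g_{t-H}(f_{t-1}^\star)\|\le\sigma\sum_{s=t-H+1}^{t-1}\Delta_s .$$

Adding these three bounds and summing over $t$ yields $\sum_t\|v_t-v_{t-H}\|\le3\chi HW_T$. Each term is at most $2$, so $\|(1-z^H)v\|_2^2\le6\chi HW_T$. Consequently

$$\|(1-z^H)y\|_2^2\le2\|(1-z^H)v\|_2^2+8\|y-v\|_2^2\le12\chi HW_T+16\sigma\mathcal B.$$

Substitute this in (17). The coefficient of $\mathcal B$ is $48\sigma/H-2\le0$, and the first bound follows. ∎

*Proof of Theorem 3(ii).* All points equal $x_0$. As before, it suffices to give a random loss sequence.

Suppose first that $\chi\le2^{14}$. Use $\check\ell_t(u)=-\xi_tu$ with independent fair signs for $T'=\min\{T,\lfloor HW/2\rfloor\}$ rounds, and $\xi_t=0$ afterwards. By (10), $W_T\le W$. The learner's expected loss is nonnegative. The benchmark has expectation $-\frac12\mathbb E\|U\xi\|_2^2=-T'/(2H)$. This proves the claim in this range.

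Now let $\chi>2^{14}$. We arrange for noise to enter and leave the window only while the minimizer lies in a region of high curvature.

*The losses.* Define $\psi(u)=0$ for $u\ge0$, and extend it by $\psi'(u)=\max\{\sigma u,-\frac12\}$ for $u<0$. Use $\check\ell_t(u)=\psi(u)-\xi_tu$ with $|\xi_t|\le\frac12$. These losses satisfy Assumptions 2 and 3.

For $|v|\le\frac12$, the function $\psi(f(x_0))-vf(x_0)+\frac12\|f\|^2$ has

$$\text{minimizer }\ (v_+-v_-/\chi)\,e\qquad\text{and minimum }\ -\tfrac12\big(v_+^2+v_-^2/\chi\big),\tag{18}$$

where $v_\pm=\max\{\pm v,0\}$. For a window inside $\{1,\dots,T\}$, this describes $L_t$ with $v=(U\xi)_t$.

Let $n=\lfloor H/4\rfloor$ and $r=\lfloor\sqrt n\rfloor$. An episode has $4H$ rounds, numbered $-H+1,\dots,3H$. In it $\xi_t=0$, except on three blocks:

- On $E_1=\{1,\dots,n\}$ and $E_2=\{2H-2n+1,\dots,2H-n\}$, set $\xi_t=-1/(2\sqrt n)$.
- On $Z=\{H-n+1,\dots,H\}$, let $4\xi_t$ be the increments of a fresh simple random walk, stopped on reaching $\pm r$.

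Run $\lfloor\min\{T/(4H),\chi W/2\}\rfloor\ge1$ episodes, and set $\xi_t=0$ in all remaining rounds. A window that extends outside $\{1,\dots,T\}$ contains no nonzero $\xi_t$, so its minimizer and minimum are zero.

*Path length.* The values on $Z$ enter the window while it contains all of $E_1$. They leave while it contains all of $E_2$. Each $E_i$ has sum $-\sqrt n/2$, and every prefix or suffix of $Z$ has sum at most $r/2$. So $(U\xi)_t\le0$ before and after each of these $2n$ steps. By (18), each such step moves the minimizer by at most $1/(4H\chi)$.

The entry and exit of $E_1$ and $E_2$ move it by at most $2\sqrt n/H$ in total. An episode therefore has path length at most $1/(8\chi)+H^{-1/2}\le2/\chi$, and $W_T\le W$.

*Regret.* Let $R$ be the final position of the walk, and let $q$ be the probability that it reaches $\pm r$. Then $\mathbb ER^2\ge qr^2$. Also $\mathbb ER^2$ equals the expected number of steps, which is at least $(1-q)n$. Hence $\mathbb ER^2\ge r^2/2\ge n/8$, and by symmetry $\mathbb ER_+^2\ge n/16$.

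The windows $I_t$ with $H+n\le t\le2H-2n$ contain $Z$ and miss $E_1\cup E_2$. There are at least $n$ of them. Every window has nonpositive minimum, so the expected benchmark loss in an episode is at most

$$-n\cdot\frac12\cdot\frac{n/16}{16H^2}\le-2^{-15}.$$

By (18), the learner's total loss on $E_1\cup E_2$ is at least $-1/(4\chi)\ge-2^{-16}$. In all other rounds $\xi_t$ has conditional mean zero, so the expected loss is nonnegative. Each episode thus contributes at least $2^{-16}$ to the expected regret, which proves (ii). ∎

Finally, we ask how much weight the windowed criterion can be given. Suppose that $f_t$ is tested on the new sample with probability $1/(1+\mu)$, and on a uniformly random sample of the window otherwise. Up to a factor $1+\mu$ and end effects, its regret is $\mathbf{Reg}^P_T+\mu\,\mathbf{Reg}^D_T$.

**Theorem 4.** *Let Assumption 3 hold.*

(i) *If $H\ge3$ and $0\le\mu\le1/(3\chi-1)$, Algorithm 1 with $F_3$ has model order at most $H-1$ and satisfies*

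$$\mathbf{Reg}^P_T+\mu\,\mathbf{Reg}^D_T\le K'T/H$$

*for an absolute constant $K'$.*

(ii) *If $\mu>\min\{1/2,\ 300/\chi\}$, there are $k_\mu,K_\mu>0$, depending only on $\mu$, with the following property. For all $H\ge K_\mu$ and all $T$, there is a loss sequence on which every choice of $f_1,\dots,f_T$ satisfies*

$$\mathbf{Reg}^P_T+\mu\,\mathbf{Reg}^D_T\ge k_\mu(T-K_\mu H).$$

*Proof of Theorem 4(i).* Put $r_1=\|(F_3-U)y\|_2$ and $r_2=\|f^\star-Uy\|_2$. Since $L_t$ is $\chi$-smooth, $2\,\mathbf{Reg}^D_T\le\chi(r_1+r_2)^2$. Optimality of $f_t^\star$ gives

$$f_t^\star-(Uy)_t=-\frac1H\sum_{\tau\in I_t}\big(\nabla h_\tau(f_t^\star)+y_\tau\big).$$

By Jensen's inequality and (13), $r_2^2\le2\sigma\mathcal B$. If $\sigma>0$, the Cauchy–Schwarz inequality gives

$$\chi(r_1+r_2)^2\le(3\chi-1)\Big(\frac{r_1^2}2+\frac\chi\sigma r_2^2\Big).$$

It follows that $2\mu\,\mathbf{Reg}^D_T\le\frac12r_1^2+r_2^2+2\mathcal B$. The same holds if $\sigma=0$, since then $r_2=0$ and $\mu\le\frac12$. Adding (12), we obtain

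$$2\big(\mathbf{Reg}^P_T+\mu\,\mathbf{Reg}^D_T\big)\le\|(1-F_3)y\|_2^2+\tfrac12\|(F_3-U)y\|_2^2-\|y\|_2^2+\|Uy\|_2^2 .$$

Completing the square on the circle gives

$$|1-F_3|^2+\tfrac12|F_3-U|^2-1+|U|^2=\tfrac32\big(|F_3-N|^2-S\big)=\tfrac32\big(e^{J_H}-1\big)S .$$

Now use $S\le1$, Lemma 1(iii) and $\|y\|_2^2\le T$. ∎

*Proof of Theorem 4(ii).* Let $\theta=\mu/(1+\mu)$. All points equal $x_0$.

*Case $\mu>1/2$.* Here $\theta>1/3$. Choose an integer $m$ with $\theta(1-1/m)^3>1/3$, and let $H\ge m$. Let $T'$ be the largest multiple of $2mH$ not exceeding $T$. Use the linear losses $\check\ell_t(u)=-\xi_tu$ with

$$\xi_t=\frac{\operatorname{dist}(t,\,2mH\mathbb Z)}{mH}\quad(1\le t\le T'),\qquad \xi_t=0\quad\text{otherwise}.$$

Let $V_t$ be the empirical variance of $\xi$ on $I_t$, so that $\|y\|_2^2-\|Uy\|_2^2=\sum_tV_t$. By (12),

$$\begin{aligned}2\big(\mathbf{Reg}^P_T+\mu\,\mathbf{Reg}^D_T\big)&=\sum_{t=1}^T\Big[\|f_t-y_t\|^2+\mu\|f_t-(Uy)_t\|^2\Big]-\sum_tV_t\\ &\ge\theta\sum_{t=1}^T\big(\xi_t-(U\xi)_t\big)^2-\sum_tV_t .\end{aligned}$$

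The sequence $\xi$ is $1/(mH)$-Lipschitz on $\mathbb Z$, so $V_t\le1/(12m^2)$. At most $T'+H$ of the $V_t$ are nonzero.

For at least $(1-1/m)T'$ times $t\in\{1,\dots,T'\}$, the window lies on one linear piece of $\xi$. At those times $|\xi_t-(U\xi)_t|=(H-1)/(2mH)$. The right-hand side is therefore at least

$$\frac{T'}{4m^2}\Big[\theta\Big(1-\frac1m\Big)^3-\frac13\Big]-\frac H{12m^2}.$$

Since $T'\ge T-2mH$, the claim follows.

*Case $300/\chi<\mu\le1/2$.* Here $\theta\le1/3$ and $\theta\sigma\ge\frac23\mu(\chi-1)>180$. Let $H\ge15$, $n=\lfloor H/4\rfloor\ge H/5$ and $\alpha=\theta/2$.

Let $\varphi(0)=0$, and let $\varphi'(u)$ be $\sigma u$ clipped to $[-1,1]$. Then $\varphi\ge0$ and $\varphi(u)\ge|u|-1/(2\sigma)$. A period consists of four phases:

1. $H$ rounds with $\check\ell_t=\varphi$;
2. $n$ rounds with $\check\ell_t=0$;
3. $n$ rounds with $\check\ell_t(u)=-\alpha u$;
4. $H$ rounds with $\check\ell_t=0$.

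Run as many complete periods as fit, and use $\check\ell_t=0$ afterwards. Then $L_t(f_t^\star)=0$ for $t>T$. With $\Lambda_t=(1-\theta)\ell_t+\theta L_t$, we have

$$\mathbf{Reg}^P_T+\mu\,\mathbf{Reg}^D_T=(1+\mu)\sum_{t=1}^T\big[\Lambda_t(f_t)-L_t(f_t^\star)\big].$$

In phase 3, at least half of the window belongs to phase 1. Writing $u=f(x_0)$, we get

$$\Lambda_t(f)\ge\alpha\big(\varphi(u)-|u|\big)\ge-\frac{\alpha}{2\sigma}.$$

In phase 4, $\Lambda_t\ge-\frac12(\theta\alpha n/H)^2$. In all other rounds $\Lambda_t\ge0$.

On the benchmark side, $L_t(f_t^\star)\le L_t(0)=0$ always. In each period, $n+1\ge H/4$ windows contain all of phase 3 and none of phase 1. Each of them has minimum $-\frac12(\alpha n/H)^2$. A period therefore contributes at least

$$\frac H2\Big(\frac{\alpha n}H\Big)^2\Big(\frac14-\frac19\Big)-\frac{n\alpha}{2\sigma}\ \ge\ \alpha^2H\Big(\frac1{360}-\frac1{4\theta\sigma}\Big)\ \ge\ \frac{\alpha^2H}{720}.$$

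There are at least $T/(3H)-1$ periods, which completes the proof. ∎

Taking $\mu=1$ shows that, for large $H$ and $T\gg H$, no algorithm makes both regrets a vanishing fraction of $T$. Part (i) is consistent with this: it says that a large windowed regret is offset by a negative predictive regret.

For linear losses the two parts meet at $\mu=1/2$, that is, at $\theta=1/3$. This is the ratio between the variance of a sample's age in the window, about $H^2/12$, and its squared mean, about $H^2/4$. If Assumption 3 is dropped, part (ii) applies to every $\mu>0$.

**Parameter Selection.** The three filters depend only on $H$. Algorithm 1 also uses $\lambda$, but it needs no knowledge of $T$, $W_T$, $C$ or $\chi$. Its model order is at most $H$, which is the lower end of the range stated for DynaPOLK in [1, Lemma 1].

## V. Examples

**Short Windows.** For $H=2$ the optimal rule is $f_t=\frac14y_{t-1}$, and $c_2=9/16$. For $H=3$ it is $f_t=\frac14y_{t-1}+\frac19y_{t-2}$, and $c_3=(23/36)^2$. Both can be checked by expanding $|1-F_1|^2$. The weights decrease with age and shrink the prediction toward zero.

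**Gradient Descent without a Window.** Uncompressed kernel gradient descent on $\ell_t$ alone [19] has the form $f_{t+1}=\rho f_t+(1-\rho)y_t$. Choose $\rho=e^{-\vartheta}$, with $\vartheta$ as in Appendix A. Its filter $F$ is rational and stable, so Parseval's identity still applies. By (19),

$$|1-F|^2=e^{\vartheta}\frac{s}{s+\delta}\le e^\vartheta\big(1-|U|^2\big).$$

Lemma 2 then gives $\mathbf{Reg}^P_T\le(e^\vartheta-1)T/2$, where $H(e^\vartheta-1)\to\sqrt{12}$. This bound is asymptotically within a factor $\sqrt{12}/\gamma\approx1.36$ of optimal, but the model order is unbounded. Theorem 2 attains the optimal constant with $H-1$ points.

## VI. Conclusion

For regularized convex Lipschitz losses, the sliding-window benchmark can be matched out of sample at a cost of exactly $c_H/2$ per round in the long run. For smooth losses and large windows it can also be matched at a cost linear in path length. Descent on the windowed loss achieves neither, and for large windows no method combines such a guarantee with small windowed regret.

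Two questions remain open. For $\chi>1$ we locate the critical weight $\mu$ only up to a constant factor. For $\chi>\sqrt H$ we do not determine the optimal dependence on path length.

## Appendix A: Proof of Lemma 1

Write $z=e^{i\omega}$ and $x=\omega/2\in[-\pi/2,\pi/2]$. Then

$$U=e^{i(H-1)x}d,\qquad d=\frac{\sin Hx}{H\sin x}.$$

Put $s=|1-z|^2=4\sin^2x$ and $\delta=12/(H^2-1)$. We first show that

$$1-|U|^2\ge\frac{s}{s+\delta}.\tag{19}$$

We have $|U|^{-2}=1+\Gamma(x)\sin^2x$, where the classical cosecant identity gives

$$\Gamma(x)=H^2\csc^2Hx-\csc^2x=\sum_{j=1}^{H-1}\csc^2(x+j\pi/H).$$

On $|x|<\pi/H$ this function is even and convex, so $\Gamma(x)\ge\Gamma(0)=(H^2-1)/3$. Elsewhere $|\sin x|\ge2/H$, so $\Gamma(x)\ge3H^2/4$. Thus $|U|^{-2}\ge1+s/\delta$, which is (19).

Define $\vartheta>0$ by $2\cosh\vartheta=2+\delta$, so that $\vartheta\le\sqrt\delta$. Then $s+\delta=e^\vartheta|1-e^{-\vartheta}z|^2$. By (6), $\int\log(s+\delta)=\vartheta$ and $\int\log s=0$. Hence

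$$-\int\log\big(1-|U|^2\big)\le\sqrt\delta.\tag{20}$$

For fixed $a>0$, the quantity $H(e^{a\sqrt\delta}-1)$ decreases in $H$. Indeed, both $H\sqrt\delta$ and $(e^{a\sqrt\delta}-1)/\sqrt\delta$ do.

**Part (i).** Let $c=c_H$ and $A=1-F_1$. Since $|A|^2\ge c$ on the circle, $A$ has no zero in the closed disc. So we can write $-\log A=\sum_{j\ge1}b_jz^j$ there. On the circle,

$$\sum_{j\ge1}b_j(z^j+z^{-j})=-\log(1+c)+\sum_{m\ge1}\frac{|U|^{2m}}{m(1+c)^m}.$$

The Fourier coefficients of $|U|^2$ are $q_k=(H-|k|)_+/H^2\ge0$. Hence every $b_j\ge0$. Exponentiating gives $1/A=\sum_{j\ge0}w_jz^j$ with $w_0=1$ and all $w_j\ge0$.

On the circle, $A=(1+c-|U|^2)\sum_jw_jz^{-j}$. Comparing coefficients of $z^k$ gives

$$a_k=\sum_{j\ge0}q_{k+j}w_j\ge q_k>0\qquad(1\le k\le H-1).$$

Also $A(1)^2=c$, and $A$ is positive on $[0,1]$. Therefore $\sum_ka_k=1-\sqrt c$.

Jensen's inequality in (7) gives $c\ge1/H$. We have just seen that $c<1$, so $Hc\le5$ for $H\le5$. The inequality $1+c-|U|^2\ge(1+c)(1-|U|^2)$ and (20) give $c\le e^{\sqrt\delta}-1$. At $H=6$ this yields $Hc<4.8$, and monotonicity covers larger $H$.

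For the limit, substitute $u=H\omega/2$ in (7):

$$H\log(1+c)=-\frac2\pi\int_0^{\pi H/2}\log\Big(1-\frac{\sin^2u}{(1+c)H^2\sin^2(u/H)}\Big)du .$$

By (19), the absolute value of the integrand is at most $\log(1+\delta/s)\le\log(1+\pi^2/u^2)$, which is integrable on $(0,\infty)$. Since $c\to0$, dominated convergence gives (11).

**Part (ii).** Let $Q=|1-z^H|^2$, so that $0\le Q\le4$ and $\int Q=2$. With $\beta=\beta_H$,

$$1-|U|^2+\beta Q\ge(1-|U|^2)(1+\beta Q),\qquad \log(1+\beta Q)\ge\tfrac Q4\log(1+4\beta).$$

By (7) and (20), $\log(1+4\beta)\le2\sqrt\delta$. At $H=8$ this yields $H\beta<2.8$, and monotonicity covers larger $H$.

**Part (iii).** Expanding (8) gives $\frac94S=1+\operatorname{Re}U-2d^2$. We claim that

$$S\ge b\min\{1,(H\omega)^4\}\tag{21}$$

for an absolute constant $b>0$. By symmetry, take $x>0$.

If $x\ge\pi/H$, then $|d|\le1/(H\sin(\pi/H))<2/5$. Hence $\frac94S\ge7/25$.

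If $x<\pi/H$, let $Y$ be uniform on $\{-(H-1),-(H-3),\dots,H-1\}$. Then $\mathbb E\cos Yx=d$, and

$$\mathbb E\cos2Yx=d\,\frac{\cos Hx}{\cos x}=\operatorname{Re}U-d\sin((H-1)x)\tan x\le\operatorname{Re}U .$$

It follows that $\frac94S\ge2\operatorname{Var}(\cos Yx)$.

The events $|Y|\le H/3$ and $|Y|\ge2H/3$ have positive probability for every $H\ge3$, and both probabilities tend to $1/3$. So both are bounded below by an absolute constant. The values of $\cos Yx$ on these two events differ by at least

$$\cos\frac{Hx}3-\cos\frac{2Hx}3=2\sin\frac{Hx}2\sin\frac{Hx}6\ge\frac{2(Hx)^2}{3\pi^2}.$$

This proves (21).

Since $S\le|N|^2$, we have $J_H\ge0$. On $|\omega|\le6\pi/H$, we use $S/|N|^2\ge S$ and (21), so this range contributes $O(1/H)$ to $J_H$. On the rest of the circle, $|U|\le\pi/(H|\omega|)\le1/6$ and $|N|\ge1/3$. There

$$-\log\frac{S}{|N|^2}=-\log\big(1-|U/N|^2\big)\le18|U|^2,$$

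which contributes at most $18/H$. ∎

## Appendix B: Proof of Lemma 2

Set $f_\tau=0$ outside $\{1,\dots,T\}$. The definition of $B_\tau$ gives, for every $f$,

$$\ell_\tau(f_\tau)-\ell_\tau(f)=\tfrac12\|f_\tau-y_\tau\|^2-\tfrac12\|f-y_\tau\|^2-B_\tau(f).$$

Take $f=f_t^\star$, average over $\tau\in I_t$, and use

$$\frac1H\sum_{\tau\in I_t}\|f_t^\star-y_\tau\|^2=\|f_t^\star-(Uy)_t\|^2+\frac1H\sum_{\tau\in I_t}\|y_\tau\|^2-\|(Uy)_t\|^2 .$$

Summing over $t$ and applying (4) proves (12). For linear losses, $B_\tau=0$ and $f^\star=Uy$.

Under Assumption 3, $h_\tau$ is convex with a $\sigma$-Lipschitz gradient. If $\sigma=0$, both sides of (13) vanish. Otherwise put $g=\nabla B_\tau(f)=\nabla h_\tau(f)+y_\tau$. Smoothness gives

$$0\le B_\tau(f-g/\sigma)\le B_\tau(f)-\frac{\|g\|^2}{2\sigma},$$

which is (13). ∎
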